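# Self-normalized jump test with size accuracy of any order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test for price jumps is reliable only if its type-I error rate is close to the nominal one. The self-normalized test of Ma and Chan (2026) was designed for this purpose, but its theory provides a limiting distribution and no rate. In this paper, a self-normalized jump test with size accuracy of any prescribed order is constructed. A bounded kernel is differenced across sampling frequencies, and the resulting scores are normalized by a recursion. With $M$ returns and a null model of smoothness $r$, the size error is $O(M^{-r/2})$ uniformly, even under leverage and volatility jumps of infinite variation. This rate is shown to be optimal among all tests that have non-trivial power against a contiguous alternative with many small jumps. The test is valid and consistent under the assumptions of Ma and Chan, and its power tends to one under their local alternative. With slowly varying tuning parameters, it attains the power envelope of the contiguous alternative, while its size error in smooth Markov models decays faster than every power of $M$.

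## 1 Introduction

### 1.1 Motivation

Jump tests are applied day after day to long records of high-frequency returns, so a small excess in the type-I error rate produces many spurious detections. Such an excess is well documented for the bipower variation test; see Barndorff-Nielsen and Shephard (2006). The tests of Lee and Mykland (2008) and Aït-Sahalia and Jacod (2009), and their combination by Ma and Feng (2026), are likewise justified by first-order limit theorems.

Two remedies are closest to our work. Dovonon et al. (2019) use a bias-corrected bootstrap. From cumulant expansions in a model without leverage, they obtain a second-order refinement, i.e., a size error $o(M^{-1/2})$ for $M$ returns. Ma and Chan (2026) replace the quarticity estimator by a self-normalizer. They prove a Student-$t$ limit under leverage and volatility jumps, and they support the gain in size accuracy by simulation.

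It is natural to ask how accurate the size of a jump test can be, and how much power this accuracy costs. We are not aware of a jump test with a proved accuracy of arbitrary order and power against contiguous alternatives, nor of any lower bound. We supply both.

### 1.2 Background

The filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathsf P)$ satisfies the usual conditions. It carries a Brownian motion $(W^1,\ldots,W^{d_W})$ of fixed dimension, with $W=W^1$, and a Poisson random measure $\mathfrak p$ with compensator $\mathfrak q=dt\,\nu(dz)$, where $\nu$ is $\sigma$-finite on a Polish space. Stable convergence relative to $\mathcal F$ is written $\xrightarrow{\rm st}$. The standard normal density, distribution function and upper $\alpha$ quantile are $\phi$, $\Phi$ and $z_\alpha$. Our model for the log-price $y^*$ is that of Ma and Chan (2026, Assumption 1).

**Assumption 1 (Price process).** We have
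$$
\begin{aligned}
y^*(t)&=y^*(0)+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+\{\delta1(|\delta|\le1)\}\star(\mathfrak p-\mathfrak q)_t+\{\delta1(|\delta|>1)\}\star\mathfrak p_t,\\
\sigma_t&=\sigma_0+\int_0^t\tilde\mu_s\,ds+\int_0^t\tilde\sigma_s\,dW_s+L_t+\sum_{s\le t}\Delta\sigma_s1(|\Delta\sigma_s|>1),
\end{aligned}
$$
where $\star$ denotes integration against a random measure and the coefficients are progressively measurable.

(i) *Price dynamics.* The drift $\mu$ is locally bounded and $\delta$ is predictable. Up to each time of a localizing sequence, $|\delta(t,\cdot)|\wedge1$ is dominated by a deterministic element of $L^2(\nu)$.

(ii) *Volatility dynamics.* $L$ is a local martingale orthogonal to $W$ with jumps bounded by one. The process $\tilde\mu$, the Lebesgue density of $\langle L,L\rangle$, and the intensity of the jumps with $|\Delta\sigma|>1$ exist and are locally bounded. The paths of $\tilde\sigma$ are càdlàg or càglàd, and $\inf_{t\le1}\sigma_t>0$ almost surely.

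(iii) *Effective drift.* Let $\varrho=\inf\{t:\int_0^t\nu\{z:\delta(s,z)\ne0\}\,ds=\infty\}$. Almost surely, $\mu_t-\int\delta(t,z)1\{|\delta(t,z)|\le1\}\nu(dz)$ coincides for almost every $t$ with a càdlàg function on $[0,\varrho\wedge1]$.

Rates require quantitative smoothness. We measure it by how often the coefficients can themselves be written as Itô semimartingales, as for the deep Itô semimartingales of Chong and Todorov (2023). Let $\Gamma$ be a function with $0\le\Gamma\le1$ and $\int\Gamma^2d\nu\le1$.

**Definition 1 (Null models of smoothness $r$).** Let $\mathbb S_0(\Lambda)$ contain the progressively measurable processes $A$ with $|A|\le\Lambda$ on $[0,1]$. Let $\mathbb S_1(\Lambda)$ contain those that also satisfy $\mathsf E\{(A_t-A_s)^2\mid\mathcal F_s\}\le\Lambda^2(t-s)$ for $s\le t$. For $d\ge2$, let $\mathbb S_d(\Lambda)$ contain the $A\in\mathbb S_1(\Lambda)$ such that
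$$
dA_t=A_t^{(0)}dt+\sum_{l=1}^{d_W}A_t^{(l)}dW_t^l+\int\Gamma(z)A_t^{[z]}(\mathfrak p-\mathfrak q)(dt,dz),
$$
where $A^{(1)}\in\mathbb S_{d-1}(\Lambda)$, and the other $A^{(l)}$ and all $A^{[z]}$ are in $\mathbb S_{d-2}(\Lambda)$. A predictable version is used in the last integral. For an integer $r\ge1$ and $\Lambda\ge2$, the class $\mathcal N_r(\Lambda)$ consists of all models, with any such $\nu$ and $\Gamma$, in which
$$
dy^*(t)=\mu_t\,dt+\sigma_t\,dW_t,\qquad \mu\in\mathbb S_r(\Lambda),\quad\sigma\in\mathbb S_{r+1}(\Lambda),\quad\sigma\ge1/\Lambda .
$$

By induction, $\mathbb S_d(\Lambda)\subset\mathbb S_{d-1}(\Lambda)$. The classes allow leverage and volatility jumps of infinite variation, and they impose no Markov property.

For an example, let $C_b^\infty$ denote the bounded smooth functions with bounded derivatives of each order. Let a vector process $V$ solve a stochastic differential equation with $C_b^\infty$ drift and diffusion coefficients and jump coefficient $\Gamma(z)c(V_{t-},z)$, where $c(\cdot,z)\in C_b^\infty$ uniformly in $z$. By Itô's formula, the coefficients of a $C_b^\infty$ function of $V$ are again such functions. So, if $\mu$ and $\log\sigma$ are $C_b^\infty$ functions of $V$, the model lies in some $\mathcal N_r(\Lambda_r)$ for every $r$. We call it a *smooth Markov model*.

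### 1.3 Review of inference on $\theta$

We observe $y_i=y^*(i/M)-y^*((i-1)/M)$ for $i=1,\ldots,M$. With $\theta=\sum_{0<s\le1}\{\Delta y^*(s)\}^2$, the hypotheses $H_0$ and $H_1$ correspond to the events $\Omega_0=\{\theta=0\}$ and $\Omega_1=\{\theta>0\}$.

Ma and Chan (2026) divide an estimator of $\theta$ by a multiple of the sample standard deviation of several lag-augmented multipower variations. Their main result, Theorem 6, shows that under Assumption 1 the ratio has a stable Student-$t$ limit in restriction to $\Omega_0$ and gives a consistent test. Against finitely many jumps of order $M^{-1/4}$, the limit is conditionally noncentral Student-$t$, so the limiting power is below one.

We strengthen these conclusions with a new statistic. It (i) is valid and consistent under the same assumption, (ii) has limiting power one under the same local alternative, (iii) has size error $O(M^{-r/2})$ over $\mathcal N_r(\Lambda)$ for any prescribed $r$, and (iv) comes arbitrarily close to the power envelope against many small jumps. We also prove (v) that the rate in (iii) cannot be improved. Item (ii) uses a known thresholding device. The main contribution is (iii)–(v).

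Section 2 builds scores whose conditional means vanish to high order. Section 3 turns them into a test and discusses its tuning. Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the supplement.

## 2 Frequency-differenced scores

### 2.1 Two obstacles for a ratio statistic

Informally, a standardized sum of $M$ local terms departs from its limit for two reasons. First, the volatility moves within each local window. This biases each term by an amount of order $M^{-1}$, and the standardized sum by $M^{-1/2}$. Second, the terms are skewed, which has an effect of the same order even for constant volatility. A change of denominator does not generally remove either effect. We treat the first in Section 2.2 and the second in Section 3.1.

### 2.2 Differencing across frequencies

**Assumption 2 (Structural condition on $f$).** The function $f\in C_b^\infty(\mathbb R)$ is even and non-constant, and $|f|\le1$.

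Fix integers $n,\ell\ge2$. With $\Theta$ uniform on the unit sphere of $\mathbb R^\ell$, define
$$
g_0(x)=\frac1\ell\sum_{j=1}^\ell f(x_j)-\mathsf Ef(\Theta^{\mathsf T}x),\qquad x\in\mathbb R^\ell .
$$
This kernel has mean zero under $\mathrm N(0,\rho^2I_\ell)$ for every $\rho$. We evaluate it at the spacings $h_0=1$ and $h_k=k\ell$, $1\le k<n$, with weights
$$
w_0=1,\qquad w_k=-\frac1{h_k}\prod_{1\le j<n,\ j\ne k}\frac{1-h_j^{1/2}}{h_k^{1/2}-h_j^{1/2}} .
$$
Lagrange's interpolation formula and a direct bound give, for a constant $C_n$,
$$
\sum_{k=0}^{n-1}w_kh_k^{q/2}=0\quad(q=2,\ldots,n),\qquad |w_k|\le C_n/\ell\quad(k\ge1).\tag{1}
$$
Put $K=(n-1)\ell^2$. For $x\in\mathbb R^K$, let $x^{(h)}\in\mathbb R^\ell$ have coordinates $h^{-1/2}(x_{(j-1)h+1}+\cdots+x_{jh})$. The *differenced kernel* is
$$
g(x)=\sum_{k=0}^{n-1}w_k\,g_0(x^{(h_k)}).\tag{2}
$$
This is a Richardson extrapolation; Todorov and Zhang (2023) combine two option maturities in a similar way. The power $q=1$ is left out of (1) because symmetry removes the corresponding bias. As a result, the weights are small enough for the correction to cost no power as $\ell\to\infty$.

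Write $\mathbf y_i=(y_{i+1},\ldots,y_{i+K})$. Define $\mathbf Z_i$ likewise from independent standard normal variables, and put
$$
\sigma_g^2(\rho)=\sum_{|h|<K}\mathsf{Cov}\{g(\rho\mathbf Z_0),g(\rho\mathbf Z_h)\},\qquad\sigma_g=\sigma_g(1).\tag{3}
$$

**Theorem 1 (Differenced kernel).** *Let Assumption 2 hold.*

*(i) The function $\sigma_g(\cdot)$ is continuous and strictly positive on $(0,\infty)$.*

*(ii) Let $1\le r\le n$. There is a constant $C$ such that, for all models in $\mathcal N_r(\Lambda)$, all $0\le i\le M-K$, and all $\mathcal F_{i/M}$-measurable $\beta\in[0,2\Lambda]$,*
$$
\big|\mathsf E\{g(\beta M^{1/2}\mathbf y_i)\mid\mathcal F_{i/M}\}\big|\le CM^{-(r+1)/2}.
$$

We collect the terms in blocks and scale each block by its predecessor. Let $B=2K+\lfloor M^{1/5}\rfloor$ and $N=\lfloor M/B\rfloor-1$, and assume $N\ge1$. For $b=1,\ldots,N$, define
$$
\hat V_b=\Big(\frac1B\sum_{i=(b-1)B+1}^{bB}y_i^2\Big)^{1/2},\qquad
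\xi_b=\frac1{\sigma_gB^{1/2}}\sum_{i=bB}^{(b+1)B-K}g(\mathbf y_i/\hat V_b),\tag{4}
$$
with $\xi_b=0$ if $\hat V_b=0$. These scores are scale invariant. They are bounded by $\bar\xi=2B^{1/2}\sigma_g^{-1}\sum_k|w_k|$, and $\bar\xi\ge1$ by (3).

## 3 Recursion-based self-normalization

### 3.1 Recursive normalization

In this subsection, $\xi_1,\ldots,\xi_N$ are any variables adapted to a filtration $(\mathcal G_b)$ and bounded in absolute value by a known constant $\bar\xi\ge1$. Put $N_0=\lfloor N^{1/2}\rfloor$. For $\pi\in[0,1]$, let
$$
\psi_b(\pi)=\begin{cases}\min\left\{\dfrac{\phi(\Phi^{-1}(\pi))}{(N-b+1)^{1/2}},\ \dfrac{\pi(1-\pi)}{2\bar\xi}\right\},&b\le N-N_0,\\[2ex]\dfrac{\pi(1-\pi)}{2\bar\xi},&b>N-N_0.\end{cases}
$$
Starting from a level $\alpha$, set
$$
\Pi_0(\alpha)=\alpha,\qquad\Pi_b(\alpha)=\Pi_{b-1}(\alpha)+\psi_b\{\Pi_{b-1}(\alpha)\}\,\xi_b.\tag{5}
$$
Each $\psi_b$ is concave, vanishes at $0$ and $1$, and has Lipschitz constant at most $1/(2\bar\xi)$. Hence $\Pi_N$ is an increasing bijection of $[0,1]$, and we may define
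$$
R_N=\Phi^{-1}\{1-\Pi_N^{-1}(1/2)\},\qquad\text{so that}\qquad\{R_N\ge z_\alpha\}=\{\Pi_N(\alpha)\ge1/2\}.\tag{6}
$$

The first stage of (5) imitates the conditional rejection probability of a $z$-test; see Müller and Schäfer (2004) and Koning and van Meer (2025). Its step size is the Gaussian-efficient bet that Martinez-Taboada and Ramdas (2026) use for finite-sample inference on a bounded mean. We need the rejection probability to be close to $\alpha$ from both sides. The last $N_0$ steps achieve this by driving $\Pi_N$ to $\{0,1\}$.

Write $m_b=\mathsf E(\xi_b\mid\mathcal G_{b-1})$ and $v_b=\mathsf E(\xi_b^2\mid\mathcal G_{b-1})$.

**Theorem 2 (Recursive normalization).**

*(i) If $|m_b|\le\bar m$ and $v_b\ge\underline v$ for all $b$, with constants satisfying $32\bar m\bar\xi\le\underline v$, then*
$$
\sup_{0<\alpha<1}|\mathsf P(R_N\ge z_\alpha)-\alpha|\le N^{1/2}\bar m+\exp\{-\underline vN_0/(128\bar\xi^2)\}.
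$$

*(ii) Consider a triangular array with $N\to\infty$, $\bar\xi\to\infty$ and $\bar\xi=o(N^{1/2})$. If $N^{1/2}|m_b|$ and $v_b$ are bounded by a fixed constant and $N^{-1}\sum_b\mathsf E|v_b-1|\to0$, then $R_N=N^{-1/2}\sum_b\xi_b+o_P(1)$.*

So $R_N$ agrees with the standardized sum to first order. Yet its distance from normality is governed by the conditional means, up to an exponentially small term. Skewness and errors in the variance do not enter.

### 3.2 The proposed test

Bounded scores react little to one large jump. We therefore add a check of the largest return, in the spirit of Lee and Mykland (2008), Podolskij and Ziggel (2010), and the power enhancement of Fan et al. (2015). Take $u_M$ with $\liminf u_M/\log M>0$ and $u_M=o(M^{1/4})$. With $R_N$ computed from (4), our statistic and test are
$$
T=\begin{cases}+\infty,&\max_iy_i^2>u_M^2M^{-1}\sum_iy_i^2,\\R_N,&\text{otherwise},\end{cases}
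\qquad\Psi=1(T\ge z_{\alpha_0}).\tag{7}
$$
No resampling or external randomization is involved.

We study two local alternatives. In both, $dy^c(t)=\mu_tdt+\sigma_tdW_t$, where $\mu$ is adapted, càdlàg and locally bounded, and $\sigma$ satisfies Assumption 1(ii).

**Assumption 3 (Sparse local alternative $H_1'$).** The log-price is $y^c(t)+a_M\sum_{q=1}^{N_{\rm loc}}\kappa_q1(T_q\le t)$. Here $N_{\rm loc}\ge1$ and $\kappa_q\ne0$ are fixed, the $T_q\in(0,1)$ are distinct random times, $a_M=O(1)$, and $a_MM^{1/2}/u_M\to\infty$.

**Assumption 4 (Dense local alternative $H_1''$).** The log-price is $y^c(t)+M^{-1/2}\sum_{T_q\le t}\sigma_{T_q-}J_q$. Here $(T_q,J_q)$ are the points of a Poisson process with intensity $\lambda M^{1/2}dt\,G(dx)$, defined on an extension and independent of $\mathcal F$. The probability law $G$ is symmetric, compactly supported, and not concentrated at zero.

The alternative of Ma and Chan (2026) is $H_1'$ with $a_M=M^{-1/4}$. The alternative $H_1''$ is that of Ma and Feng (2026, Assumption 2.2) with symmetric marks. For $J\sim G$ independent of $\mathbf Z_0$, and the unit vectors $e_j$ of $\mathbb R^K$, put $c_g=\sum_{j=1}^K\mathsf Eg(\mathbf Z_0+Je_j)$.

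**Theorem 3 (Properties of $T$).** *Let Assumption 2 hold, and fix $n,\ell\ge2$ and $\alpha_0\in(0,1)$.*

*(i) (Validity) Under Assumption 1, $T\xrightarrow{\rm st}Z$ in restriction to $\Omega_0$, where $Z\sim\mathrm N(0,1)$ is independent of $\mathcal F$. Hence $\mathsf P(\Psi=1\mid\Omega_0)\to\alpha_0$ if $\mathsf P(\Omega_0)>0$.*

*(ii) (Size accuracy) For every $1\le r\le n$ and $\Lambda\ge2$,*
$$
\sup_{\mathcal N_r(\Lambda)}\ \sup_{0<\alpha<1}|\mathsf P(T\ge z_\alpha)-\alpha|=O(M^{-r/2}).
$$

*(iii) (Consistency) Under Assumption 1, $\mathsf P(\Psi=1\mid\Omega_1)\to1$ if $\mathsf P(\Omega_1)>0$. Under $H_1'$, $\mathsf P(\Psi=1)\to1$.*

*(iv) (Local distribution and power) Under $H_1''$,*
$$
T\xrightarrow{\rm st}Z+\lambda c_g/\sigma_g,\qquad\mathsf P(\Psi=1)\to\Phi(\lambda c_g/\sigma_g-z_{\alpha_0}).
$$
*The second convergence also holds uniformly over $y^c\in\mathcal N_1(\Lambda)$ and $\lambda\in[0,\Lambda]$.*

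Parts (ii) and (iv) should be read together. Replacing $R_N$ in (7) by an independent normal variable would give (i)–(iii), but the power under $H_1''$ would tend to $\alpha_0$.

The boundedness in Definition 1 can be relaxed. The next result covers the three volatility models of the size comparison in Ma and Chan (2026, Section 5.1), and also allows leverage.

**Corollary 1 (Log-OU volatility).** *Let $y^*$ be continuous with constant drift. Suppose that $\sigma_0$ is constant and $d\log\sigma_t=c_1(c_2-\log\sigma_t)dt+c_3dW_t^1+c_4dW_t^2+dJ_t^\sigma$, where the $c_j$ are constants and $J^\sigma$ is a pure-jump Lévy process with bounded jumps. If $f=\cos$ and $u_M=M^{1/5}$, then $\sup_\alpha|\mathsf P(T\ge z_\alpha)-\alpha|=O(M^{-n/2+\varepsilon})$ for every $\varepsilon>0$.*

### 3.3 Choice of $n$, $\ell$, and $f$

The order $n$ determines the accuracy, while $\ell$ and $f$ can be tuned for power. For independent $J,J'\sim G$, define
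$$
\mathcal I_G=\mathsf E\cosh(JJ')-1-\tfrac12(\mathsf EJ^2)^2>0 .
$$

**Theorem 4 (Power envelope).**

*(i) Let $\Psi_M$ be tests that have asymptotic level $\alpha_0$ uniformly over the models $y^*=\sigma W$ with constant $\sigma\in[1,2]$. Under $H_1''$ with $y^c=W$, we have $\limsup\mathsf E\Psi_M\le\Phi(\lambda\mathcal I_G^{1/2}-z_{\alpha_0})$.*

*(ii) For every $G$, $n\ge2$ and $\varepsilon>0$, there are $\ell$ and a function $f$ satisfying Assumption 2 such that $|c_g/\sigma_g-\mathcal I_G^{1/2}|\le\varepsilon$.*

The limit in Theorem 3(iv) is the same for all volatility processes. So the envelope is the best power that can be guaranteed over them, and $T$ approaches it for every $n$. When $G$ is unspecified, $f=\cos$ is a simple choice. By (S9), $c_g$ then tends to $e^{-1/2}\mathsf E(\cos J-1+J^2/2)$ as $\ell\to\infty$, which is positive for every $G$.

**Corollary 2 (One test for all orders).** *Fix $G$ and any sequence $\omega_M\to\infty$. One can let $(n,\ell,f)$ depend on $M$ so that the following hold for all $r\ge1$ and $\Lambda\ge2$.*

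*(i) The size error over $\mathcal N_r(\Lambda)$ is $O(\omega_MM^{-r/2})$. In a smooth Markov model, it is therefore $O(M^{-q})$ for every $q$.*

*(ii) Under $H_1''$, the power tends to $\Phi(\lambda\mathcal I_G^{1/2}-z_{\alpha_0})$ uniformly over $y^c\in\mathcal N_1(\Lambda)$.*

*(iii) Theorem 3(iii) remains true.*

**Algorithm 1** (Jump test of order $n$).

*Input:* $y_1,\ldots,y_M$, $\alpha_0$, $n$, $\ell$, $f$ and $u_M$.

1. If $\max_iy_i^2>u_M^2M^{-1}\sum_iy_i^2$, return $\Psi=1$.
2. Form $g$, $\sigma_g$ and $\xi_1,\ldots,\xi_N$ by (2)–(4).
3. Run (5) once, starting at $\alpha_0$.
4. Return $\Psi=1\{\Pi_N(\alpha_0)\ge1/2\}$.

## 4 Optimality of the size accuracy

The following bound applies to all tests based on $y_1,\ldots,y_M$, including bootstrap and randomized tests.

**Theorem 5 (Lower bound).** *Let $\Psi_M$ be $[0,1]$-valued tests. Suppose that $\liminf\mathsf E\Psi_M>\alpha_0$ under $H_1''$ with $y^c=W$, for some $\lambda>0$ and some $G$. Then, for all $r\ge1$ and $\Lambda\ge2$,*
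$$
\liminf_{M\to\infty}\ M^{r/2}\sup_{\mathcal N_r(\Lambda)}|\mathsf E\Psi_M-\alpha_0|>0 .
$$

Theorems 3–5 identify $M^{-r/2}$ as the exact optimal order of the size error among tests with non-trivial power under $H_1''$. One statistic attains it for all $r\le n$, without knowledge of $r$ or $\Lambda$.

The null models in the proof have continuous bounded coefficients and satisfy Assumption 1. So bounds on the coefficients in Assumption 1 cannot give such tests a uniform rate better than $M^{-1/2}$, and further smoothness is necessary.

## 5 Discussion

This paper shows that the attainable size accuracy of a jump test is set by the smoothness of the drift and volatility, and that high accuracy need not cost local power. The results are asymptotic, and we report no simulations. The window $K$ grows with $n$ and $\ell$, and the tuning in Corollary 2 comes from a diagonal argument. We therefore make no claim of superiority for a few hundred returns.

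Microstructure noise is not covered, whereas Ma and Chan (2026, Section 4) allow small Gaussian noise. Noise and rough volatility both change the powers of $h_k$ that have to be removed in (1). Theorem 2 would still apply to any scores that achieve this.

# Supplementary Material

## S1 Theory and proofs

In the proofs of Theorems 1 and 3 and their lemmas, a constant $C$ may depend on $n,\ell,f,d_W,G$ and $\Lambda$, but not on $M$ or on the model. It grows at most polynomially in $\Lambda$, which is used only for Corollary 1. We write $\mathsf E_t=\mathsf E(\cdot\mid\mathcal F_t)$.

### S1.1 Preliminaries

#### S1.1.1 Differencing of conditional means

Let $dy^*=\mu\,dt+\sigma\,dW$ and fix $t$. For $\epsilon>0$ with $t+\epsilon^2\ell\le1$ and for $\tau\in[0,\ell]$, let $X_\tau^\epsilon\in\mathbb R^\ell$ have coordinates
$$
\epsilon^{-1}\big[y^*\{t+\epsilon^2(\tau\wedge j)\}-y^*\{t+\epsilon^2(\tau\wedge(j-1))\}\big],\qquad j=1,\ldots,\ell .
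$$
Define $Y_\tau^\epsilon$ in the same way from $W$. The process $Y^\epsilon$ is independent of $\mathcal F_t$, and its law is free of $\epsilon$.

Call a smooth function $F(x,v)$ *regular* if it and each of its derivatives are bounded by a polynomial in $\|v\|$, uniformly in $x\in\mathbb R^\ell$. Let $A$ be a vector process whose first component is $\sigma$. For $s\le\tau$, put $U_s(x,v)=\mathsf EF\{x+v_1(Y_\tau^\epsilon-Y_s^\epsilon),v\}$, and define
$$
e_\tau[F,A](\epsilon)=\mathsf E_tF(X_\tau^\epsilon,A_{t+\epsilon^2\tau}),\qquad e_\tau[F,A](0)=U_0(0,A_t).
$$
Differentiation under the expectation shows that $U_s$ is regular, uniformly in $s$ and $\tau$.

**Lemma S1 (Differencing).** *Let $d\ge0$ and let $F$ be regular. Suppose that the components of $A$ are in $\mathbb S_d(\Lambda)$ and $\mu\in\mathbb S_{(d-1)\vee0}(\Lambda)$. Let finitely many nodes $a_k\ge0$ and weights $c_k$ satisfy $\sum_kc_ka_k^q=0$ for all integers $0\le q<d$, where $0^0=1$. Then*
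$$
\Big|\sum_kc_k\,e_\tau[F,A](a_k\epsilon)\Big|\le C\epsilon^d .
$$
*Here $C$ also depends on $d$, the dimension of $A$, the nodes and the weights, and it is proportional to a bound on finitely many derivatives of $F$.*

*Proof.* The case $d=0$ follows from boundedness. For $d=1$, the Lipschitz property of $F$ gives
$$
|e_\tau[F,A](\epsilon)-e_\tau[F,A](0)|\le C\,\mathsf E_t\big(\|X_\tau^\epsilon-\sigma_tY_\tau^\epsilon\|+\|A_{t+\epsilon^2\tau}-A_t\|\big).\tag{S1}
$$
The right side is at most $C\epsilon$ by Itô's isometry, and $\sum_kc_k=0$.

Let $d\ge2$. For non-integer $s$ and $j=\lceil s\rceil$, we have $\partial_sU_s+\frac12v_1^2\partial_{x_j}^2U_s=0$. Apply Itô's formula to $U_s(X_s^\epsilon,A_{t+\epsilon^2s})$. The local martingale terms are square integrable, so
$$
\begin{aligned}
e_\tau[F,A](\epsilon)={}&e_\tau[F,A](0)+\epsilon\int_0^\tau e_s[F_s',A'](\epsilon)\,ds\\
&+\epsilon^2\int_0^\tau\Big\{e_s[F_s'',A''](\epsilon)+\int e_s[F_{s,z},A_z](\epsilon)\,\Gamma(z)^2\nu(dz)\Big\}ds .
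\end{aligned}\tag{S2}
$$
Here $A'=(A,\mu,A^{(1)})$, $A''=(A,A^{(0)},\ldots,A^{(d_W)})$ and $A_z=(A,A^{[z]})$. As functions of $x$ and of the values of these vectors,
$$
\begin{aligned}
F_s'&=\mu\,\partial_{x_j}U_s(x,A)+\sigma A^{(1)\mathsf T}\nabla_v\partial_{x_j}U_s(x,A),\\
F_s''&=A^{(0)\mathsf T}\nabla_vU_s(x,A)+\tfrac12\sum_{l\ge1}A^{(l)\mathsf T}\nabla_v^2U_s(x,A)A^{(l)},\\
F_{s,z}&=\int_0^1(1-\vartheta)\,A^{[z]\mathsf T}\nabla_v^2U_s\{x,A+\vartheta\Gamma(z)A^{[z]}\}A^{[z]}\,d\vartheta .
\end{aligned}
$$
They are regular, uniformly in $s$ and $z$. The identity (S2) is trivially true at $\epsilon=0$.

Evaluate (S2) at $a_k\epsilon$, multiply by $c_k$, and sum. The first term cancels. The second has weights $c_ka_k$, which annihilate the powers below $d-1$, and the components of $A'$ are in $\mathbb S_{d-1}(\Lambda)$. The third has weights $c_ka_k^2$, which annihilate the powers below $d-2$, and the components of $A''$ and $A_z$ are in $\mathbb S_{d-2}(\Lambda)$. By induction and $\int\Gamma^2d\nu\le1$, the total is at most $C\epsilon\cdot\epsilon^{d-1}+C\epsilon^2\cdot\epsilon^{d-2}$. ∎

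#### S1.1.2 Long-run covariances

For square-integrable functions $F$ and $F'$ of finitely many consecutive independent standard normal variables, put
$$
\langle\!\langle F,F'\rangle\!\rangle=\sum_{h\in\mathbb Z}\mathsf{Cov}\{F(Z_1,Z_2,\ldots),F'(Z_{1+h},Z_{2+h},\ldots)\}.
$$
This is a limit of covariances of normalized partial sums, so it is positive semidefinite. Its seminorm satisfies $|||F|||^2\le2k\mathsf{Var}F$ if $F$ has $k$ arguments. It is unchanged by shifting the arguments of either function. For centered functions of one variable, it is the inner product $\langle\cdot,\cdot\rangle$ of $L^2(\phi)$, whose norm is written $\|\cdot\|$.

For unit vectors $\vartheta,\vartheta'$ and a standard normal vector $\mathbf Z$, the Hermite polynomials satisfy
$$
\mathsf E\{H_q(\vartheta^{\mathsf T}\mathbf Z)H_{q'}(\vartheta'^{\mathsf T}\mathbf Z)\}=q!\,(\vartheta^{\mathsf T}\vartheta')^q\,1(q=q').\tag{S3}
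$$

### S1.2 The differenced kernel

*Proof of Theorem 1.* (i) Continuity follows from dominated convergence. Expand $f(\rho\,\cdot)=\sum_qf_qH_q$. By (S3), for $q\ge1$,
$$
\langle\!\langle g(\rho\,\cdot),H_q\rangle\!\rangle=q!\,f_q\,(1-\ell\,\mathsf E\Theta_1^q)\sum_kw_kh_k^{1-q/2}.\tag{S4}
$$
The last two factors tend to one as $q\to\infty$. A bounded non-constant function is not a polynomial, so $f_q\ne0$ for infinitely many $q$. Thus (S4) is nonzero for some $q$, and $\sigma_g(\rho)=|||g(\rho\,\cdot)|||>0$ by the Cauchy–Schwarz inequality.

(ii) By approximation with simple variables, we may take $\beta$ deterministic. Let $t=i/M$, $\epsilon=M^{-1/2}$, $a_k=h_k^{1/2}$, $A=\sigma$ and $F(x,v)=g_0(\beta x)$. The conditional mean equals $\sum_kw_ke_\ell[F,A](a_k\epsilon)$, and we insert (S2).

The first term of (S2) is zero, since $g_0$ has mean zero at every Gaussian scale. Since $U_s$ is even in $x$, the function $F_s'$ is odd in $x$, and
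$$
e_s[F_s',A'](0)=0.\tag{S5}
$$
So, in the second term, we may add the node $0$ with weight $-\sum_kw_ka_k$ to the weights $w_ka_k$. By (1), the enlarged system annihilates all powers below $r$. Lemma S1 with $d=r$ bounds this term by $C\epsilon^{1+r}$. In the third term, the weights $w_ka_k^2$ annihilate all powers below $r-1$. Lemma S1 with $d=r-1$ gives the same bound. ∎

For the limit theorems we use a weaker condition, under which the model may vary with $M$.

**Assumption S1 (Localization bound).** We have $dy^*=\mu\,dt+\sigma\,dW$ and $d\sigma=\tilde\mu\,dt+\tilde\sigma\,dW+dL$, where $L$ is a martingale orthogonal to $W$ with $d\langle L,L\rangle\le d_W\Lambda^2dt$. Also, $1/\Lambda\le\sigma\le\Lambda$ and $|\mu|,|\tilde\mu|,|\tilde\sigma|\le\Lambda$. Finally, $\sum_{i=0}^{M-K}\mathsf E\varpi_i\to0$, where
$$
\varpi_i=\int_{i/M}^{(i+K)/M}\big(|\mu_s-\mu_{i/M}|+|\tilde\sigma_s-\tilde\sigma_{i/M}|\big)ds .
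$$

Every sequence in $\mathcal N_1(\Lambda)$ satisfies this assumption, because then $\mathsf E\varpi_i\le CM^{-3/2}$. The assumption implies $\mathsf E_s(\sigma_t-\sigma_s)^2\le C(t-s)$.

**Lemma S2 (First-order bias).** *Under Assumptions 2 and S1, with $\beta$ as in Theorem 1,*
$$
|\mathsf E_{i/M}\,g(\beta M^{1/2}\mathbf y_i)|\le CM^{-1}+CM^{1/2}\mathsf E_{i/M}\varpi_i\le CM^{-1/2}.
$$

*Proof.* Apply Itô's formula as in (S2), with $F(x,v)=g_0(\beta x)$ and $A=\sigma$. The terms arising from $\tilde\mu$, the continuous quadratic variation of $\sigma$, and the jump remainders have conditional mean at most $C\epsilon^2+C\mathsf E_t([\sigma,\sigma]_{t+\epsilon^2\ell}-[\sigma,\sigma]_t)\le C\epsilon^2$ in absolute value. The remaining term is $\epsilon\int_0^\ell e_s[F_s',A'](\epsilon)ds$ with $A'=(\sigma,\mu,\tilde\sigma)$. By (S5) and (S1), its absolute value is at most
$$
C\epsilon^2+C\epsilon^{-1}\mathsf E_t\int_t^{t+\epsilon^2\ell}(|\mu_s-\mu_t|+|\tilde\sigma_s-\tilde\sigma_t|)\,ds .
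$$
Take $\epsilon=(h_k/M)^{1/2}$ and sum over $k$. ∎

### S1.3 The recursion

*Proof of Theorem 2.* (i) We have $\sum_b\sup\psi_b\le2(N/2\pi)^{1/2}+N_0/8\le N^{1/2}$. Hence $|\mathsf E\Pi_N-\alpha|\le N^{1/2}\bar m$. Put $Q(u)=\{u(1-u)\}^{1/2}$. Since $|1(u\ge1/2)-u|\le Q(u)$, by (6) it remains to bound $\mathsf EQ(\Pi_N)$.

For $b>N-N_0$, the update is $u\mapsto u+Q(u)^2x$ with $x=\xi_b/(2\bar\xi)\in[-1/2,1/2]$. For $\vartheta\in[0,1]$,
$$
Q\{u+\vartheta Q(u)^2x\}^2=Q(u)^2\{1+\vartheta(1-u)x\}(1-\vartheta ux)\le\tfrac32Q(u)^2 .
$$
As $Q''=-1/(4Q^3)$ and $(3/2)^{3/2}<2$, Taylor's theorem yields
$$
Q\{u+Q(u)^2x\}\le Q(u)\{1+(\tfrac12-u)x-x^2/16\}.
$$
The conditional mean of the last factor is at most $1+\bar m/(4\bar\xi)-\underline v/(64\bar\xi^2)\le1-\underline v/(128\bar\xi^2)$. Iterating over the last $N_0$ steps proves (i).

(ii) Put $S_b=N^{-1/2}\sum_{j\le b}\xi_j$. By Doob's inequality, $\max_b|S_b|$ is bounded in $L^2$. Fix $x\in\mathbb R$, $\eta\in(0,1)$ and $D>|x|$. Let
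$$
N'=\lfloor(1-\eta)N\rfloor,\qquad\gamma_b=(N-b+1)^{-1/2},\qquad\Pi_b=\Pi_b\{\Phi(-x)\},\qquad\zeta_b=\Phi^{-1}(\Pi_b),
$$
and $\tau=N'\wedge\min\{b:|\zeta_b|>D\}$.

For $b\le\tau$, we have $\gamma_b\bar\xi\le(\eta N)^{-1/2}\bar\xi\to0$. So, for large $N$, $\Pi_b=\Phi(\zeta_{b-1})+\gamma_b\xi_b\phi(\zeta_{b-1})$. Expanding $\Phi^{-1}$ gives
$$
\zeta_b=\zeta_{b-1}+\gamma_b\xi_b+\tfrac12\zeta_{b-1}\gamma_b^2\xi_b^2+O(\gamma_b^3|\xi_b|^3),
$$
with a constant depending on $D$. Multiplying by $(N-b)^{1/2}=\gamma_b^{-1}\{1-\gamma_b^2/2+O(\gamma_b^4)\}$, we obtain
$$
(N-b)^{1/2}\zeta_b-(N-b+1)^{1/2}\zeta_{b-1}=\xi_b+\tfrac12\zeta_{b-1}\gamma_b(\xi_b^2-1)+O\{\gamma_b^2(1+|\xi_b|^3)\}.
$$
Sum over $b\le\tau$ and divide by $N^{1/2}$. The remainders contribute $O(\bar\xi N^{-1/2})$ in $L^1$. The terms with $\xi_b^2-v_b$ form a martingale of variance $O(\bar\xi^2/N)$. The terms with $v_b-1$ contribute $O(N^{-1}\sum_b\mathsf E|v_b-1|)$ in $L^1$. Hence
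$$
(1-\tau/N)^{1/2}\zeta_\tau=S_\tau-x+o_P(1).
$$
It follows that $\limsup_N\mathsf P(|\zeta_\tau|>D)\to0$ as $D\to\infty$. Therefore $\zeta_{N'}=\eta^{-1/2}(S_{N'}-x)+o_P(1)$.

For the remaining steps, with $C$ free of $\eta$,
$$
|\mathsf E(\Pi_N\mid\mathcal G_{N'})-\Pi_{N'}|\le CN^{-1/2}\{(N-N')^{1/2}+N_0/\bar\xi\}\le C\eta^{1/2}+o(1),
$$
and $\mathsf E(S_N-S_{N'})^2\le C\eta+o(1)$. Let $\varepsilon>0$. Apply Markov's inequality to $\Pi_N$ on the event $\{\zeta_{N'}\le-\varepsilon\eta^{-1/2}\}$. By (6),
$$
\limsup_N\mathsf P(R_N\ge x,\ S_N\le x-3\varepsilon)\le C\eta/\varepsilon^2+2\Phi(-\varepsilon\eta^{-1/2})+C\eta^{1/2}.
$$
Letting $\eta\to0$ shows that the left side is zero. The same argument for $1-\Pi_N$ gives $\mathsf P(R_N<x,\ S_N\ge x+3\varepsilon)\to0$. Since $S_N$ is tight, applying both statements on a finite grid of values of $x$ proves $R_N-S_N=o_P(1)$. ∎

### S1.4 Asymptotic properties of the proposed test

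Let the data follow Assumption 4 with $\lambda\in[0,\Lambda]$ and with $y^c$ satisfying Assumption S1. The value $\lambda=0$ gives the null. Enlarge $(\mathcal F_t)$ by the past of the added Poisson process; Assumption S1 is preserved by independence. Put $\mathcal G_b=\mathcal F_{(b+1)B/M}$ and
$$
\mathcal E_b=\{1/(2\Lambda)\le M^{1/2}\hat V_b\le2\Lambda\}\in\mathcal G_{b-1}.
$$
Take $Z_i=M^{1/2}(W_{i/M}-W_{(i-1)/M})$, and let $\xi_b^\circ(\rho)$ be $\xi_b$ with $\rho\mathbf Z_i$ in place of $\mathbf y_i/\hat V_b$. Define
$$
(\xi_b',\rho_b)=\big(\xi_b,\ \sigma_{bB/M}/(M^{1/2}\hat V_b)\big)\ \text{ on }\mathcal E_b,\qquad(\xi_b',\rho_b)=(\xi_b^\circ(1),1)\ \text{ off }\mathcal E_b .
$$
Now $m_b$ and $v_b$ denote the conditional moments of $\xi_b'$. Note that $|\xi_b'|\le\bar\xi$, with $\bar\xi\asymp M^{1/10}$ and $N\asymp M^{4/5}$.

**Lemma S3 (Block scores).** *The following hold uniformly in $b$.*

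*(i) $\mathsf P(\mathcal E_b^c)\le C_qM^{-q}$ for every $q$, and $\mathsf E(\rho_b-1)^2\to0$.*

*(ii) $|v_b-\sigma_g^2(\rho_b)/\sigma_g^2|\le CM^{-1/5}$, and $\mathsf E\{\xi_b'-\xi_b^\circ(1)\}^2\to0$.*

*(iii) $|m_b|\le CN^{-1/2}$, and $N^{-1}\sum_b\mathsf E|N^{1/2}m_b-\lambda c_g/\sigma_g|\to0$.*

*Proof.* Put $x_i=M^{1/2}y_i$ and $p=\lambda M^{-1/2}$. Let $\mathbf y_i^c$ be formed from the returns of $y^c$.

(i) Given $\mathcal F_{(i-1)/M}$, the variable $x_i$ has bounded moments of each order, and $x_i-\sigma_{(i-1)/M}Z_i$ has second moment at most $CM^{-1/2}$. Hence
$$
M\hat V_b^2=\frac1B\sum_{i=(b-1)B+1}^{bB}\sigma_{(i-1)/M}^2+O(M^{-1/4})+\Delta_b,
$$
where $\Delta_b$ is an average of $B$ martingale differences. Burkholder's inequality gives $\mathsf E|\Delta_b|^{2q}\le C_qB^{-q}$, and the first claim follows from Markov's inequality. The average of the $\sigma^2_{(i-1)/M}$ is within $C(B/M)^{1/2}$ of $\sigma_{bB/M}^2$ in $L^2$, which gives the second.

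(ii) Condition on $\mathcal G_{b-1}$ and work on $\mathcal E_b$. Each price jump affects at most $K$ bounded summands of $\xi_b$, and the number of jumps in the block is Poisson with mean $Bp$. So replacing $\mathbf y_i$ by $\mathbf y_i^c$ changes $\xi_b$ by at most $CM^{-1/4}$ in $L^2$. Next, $\mathbf y_i^c/\hat V_b$ is within $C(B/M)^{1/2}$ of $\rho_b\mathbf Z_i$ in $L^2$. Since $g$ is Lipschitz, this second replacement costs at most $CBM^{-1/2}$. Thus
$$
\mathsf E[\{\xi_b'-\xi_b^\circ(\rho_b)\}^2\mid\mathcal G_{b-1}]\le CM^{-1/2}.
$$
The summands of $\xi_b^\circ(\rho)$ are centered, bounded, $K$-dependent, and independent of $\mathcal G_{b-1}$. Hence $|\mathsf E\xi_b^\circ(\rho)^2-\sigma_g^2(\rho)/\sigma_g^2|\le C/B$ and $\mathsf E\{\xi_b^\circ(\rho)-\xi_b^\circ(1)\}^2\le C(\rho-1)^2$. Together with (i), these bounds give both claims.

(iii) Off $\mathcal E_b$, we have $m_b=0$. On $\mathcal E_b$, let $m_b^c$ be the contribution of the terms $g(\mathbf y_i^c/\hat V_b)$, and set $m_b^c=0$ elsewhere. Lemma S2 gives
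$$
|m_b^c|\le CN^{-1/2},\qquad N^{-1/2}\sum_b\mathsf E|m_b^c|\le CM^{-1/2}+C\sum_i\mathsf E\varpi_i\to0 .
$$
The difference $g(\mathbf y_i/\hat V_b)-g(\mathbf y_i^c/\hat V_b)$ vanishes unless the window contains a jump. Two or more jumps have probability $O(p^2)$. Exactly one jump, located in the $j$th interval, has probability $pe^{-Kp}$. Given this event and $\mathcal G_{b-1}$, the two arguments are within $C(B/M)^{1/2}$ in $L^1$ of $\rho_b(\mathbf Z_i+Je_j)$ and $\rho_b\mathbf Z_i$. So the difference has conditional mean
$$
p\,\big[c_g+O\{|\rho_b-1|+(B/M)^{1/2}\}\big].
$$
Multiply by $(B-K+1)/(\sigma_gB^{1/2})$, and use (i) and $NB/M\to1$. ∎

*Proof of Theorem 3.* We first bound the effect of the threshold in the setting of Lemma S3. On $\bigcap_b\mathcal E_b$, we have $\sum_iy_i^2\ge NB/(4\Lambda^2M)\ge1/(12\Lambda^2)$. On this event, $T=\infty$ requires $\max_i|x_i|>u_M/(4\Lambda)$. For $\lambda=0$, the exponential inequality for continuous martingales and Lemma S3(i) give
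$$
\mathsf P(T=\infty\ \text{or}\ \xi_b\ne\xi_b'\text{ for some }b)\le C_qM^{-q}+2M\exp(-u_M^2/C).\tag{S6}
$$
For $\lambda>0$, the left side still tends to zero. Indeed, some interval contains three jumps with probability at most $Mp^3\to0$, and two jumps change $x_i$ by at most $C$.

*(Size accuracy)* Take a model in $\mathcal N_r(\Lambda)$. Theorem 1(ii) gives $|m_b|\le\bar m:=CB^{1/2}M^{-(r+1)/2}$. By Theorem 1(i),
$$
\underline v:=\tfrac12\min\{\sigma_g^2(\rho)/\sigma_g^2:\ 1/(2\Lambda^2)\le\rho\le2\Lambda^2\}>0 .
$$
If $\underline vM^{1/5}\ge C$ for a suitable $C$, then $v_b\ge\underline v$ by Lemma S3(ii), and $32\bar m\bar\xi\le\underline v$. Apply Theorem 2(i) to $(\xi_b')$, and use (S6) and $N_0/\bar\xi^2\asymp M^{1/5}$. We obtain
$$
\sup_\alpha|\mathsf P(T\ge z_\alpha)-\alpha|\le CM^{-r/2}+3\exp(-\underline vM^{1/5}/C)+2M\exp(-u_M^2/C).\tag{S7}
$$
If $\underline vM^{1/5}<C$, then (S7) is trivial. This proves (ii).

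*(Local distribution and power)* In the setting of Lemma S3, the array $(\xi_b')$ satisfies the conditions of Theorem 2(ii). The variables $\xi_b'-\xi_b^\circ(1)-m_b$ are martingale differences whose variances tend to zero uniformly. Therefore
$$
T=N^{-1/2}\sum_b\xi_b^\circ(1)+\lambda c_g/\sigma_g+o_P(1).\tag{S8}
$$
The $\xi_b^\circ(1)$ are i.i.d., centered and bounded by $o(N^{1/2})$, and their variance tends to one. They are even functions of the increments of $W$, so they are uncorrelated with those increments. By the Lindeberg theorem, the normalized sum and any $W_{t_1},\ldots,W_{t_k}$ converge jointly, and the limit $Z$ of the sum is independent of $W$. Since the sum is a function of $W$, its convergence is stable relative to $\mathcal F$. Moreover, (S8) holds along every sequence of models in $\mathcal N_1(\Lambda)$ and of values $\lambda\in[0,\Lambda]$, which gives the uniformity.

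Now let $y^c$ be a fixed process as in Section 3.2, and let $\eta>0$. Choose a stopping time $\tau$ with $\mathsf P(\tau\le1)<\eta$ before which $\mu$, $\tilde\mu$, $\tilde\sigma$, the density of $\langle L,L\rangle$ and the intensity of large volatility jumps are bounded. Choose a compact interval in $(0,\infty)$ that contains the path of $\sigma$ with probability above $1-\eta$. Let $\chi$ be smooth, positive, equal to the identity on this interval, and constant near $\pm\infty$.

Replace $\mu_t$ by $\mu_t1(t<\tau)$ and $\sigma_t$ by $\chi(\sigma_{t\wedge\tau})$. By Itô's formula, the new model satisfies the bounds in Assumption S1 for some $\Lambda$, with leverage coefficient $\chi'(\sigma_t)\tilde\sigma_t1(t<\tau)$. This coefficient and the new drift have countably many discontinuities. So $\sum_i\mathsf E\varpi_i\to0$ by dominated convergence. The data are unchanged with probability above $1-2\eta$, and letting $\eta\to0$ proves (iv).

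*(Validity)* We use Lemma S4(i) of Ma and Chan (2026). It states that, under Assumption 1, there are bounded adapted càdlàg drifts $b^{(q)}$ and events $E_q\subset\Omega_0$ with $\mathsf P(\Omega_0\setminus E_q)\to0$ such that, almost surely on $E_q$,
$$
y^*(t)=y^*(0)+\int_0^tb_s^{(q)}ds+\int_0^t\sigma_s\,dW_s\qquad\text{for all }t\in[0,1].
$$
Part (iv) with $\lambda=0$ applies to each process on the right. Thus $T\xrightarrow{\rm st}Z$ in restriction to each $E_q$, and hence in restriction to $\Omega_0$.

*(Consistency)* In both cases, $\sum_iy_i^2=O_P(1)$. On $\Omega_1$, we have $\max_i|y_i|\to\max_{s\le1}|\Delta y^*(s)|>0$, while $u_M^2/M\to0$. Under $H_1'$, the jumps eventually fall in different intervals. By localization, the largest return of $y^c$ is $O_P\{(\log M/M)^{1/2}\}=o_P(a_M)$. So $\max_i|y_i|\ge a_M|\kappa_1|/2$ with probability tending to one. In either case, $T=\infty$ with probability tending to one. ∎

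*Proof of Corollary 1.* For $f=\cos$, the coefficients in (S4) satisfy $q!f_q^2=e^{-\rho^2}\rho^{2q}/q!$ for even $q$. Choose an even $q_0$ from which on the product of the last two factors in (S4) exceeds $1/2$. Bessel's inequality gives, for some $c>0$,
$$
\sigma_g^2(\rho)\ge\tfrac14\sum_{q\ge q_0,\ q\text{ even}}e^{-\rho^2}\rho^{2q}/q!\ \ge c\min(1,\rho)^{2q_0}.
$$
So both $C$ and $1/\underline v$ in (S7) are polynomially bounded in $\Lambda$.

Put $V=\log\sigma$. For $D\ge1$, let $\chi_D$ be smooth, equal to the identity on $[-D,D]$, and constant on each side of $[-D-1,D+1]$, with derivative bounds free of $D$. Replace $\sigma$ by $\exp\chi_D(V)$, and take $\Gamma(z)$ proportional to the jump size $|z|$. By repeated use of Itô's formula, every coefficient required in Definition 1 is a smooth function of $V$. It is supported within a bounded distance of $[-D,D]$, and its derivatives are bounded by $e^D$ times a polynomial in $D$. Hence the modified model lies in $\mathcal N_n(\Lambda)$ with $\Lambda=O(e^{2D})$.

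Since the jumps are bounded, $\sup_{t\le1}|V_t|$ has all exponential moments. With $D=\varepsilon'\log M$, the two models therefore differ with probability $O(M^{-q})$ for every $q$. Apply (S7) with $r=n$ and $\varepsilon'$ small. ∎

### S1.5 Local power comparisons

We use a standard consequence of van der Vaart (1998, Lemma 25.14), Le Cam's third lemma and the Neyman–Pearson lemma.

> **(LAN)** Let $P_p$ and $P_p'$ be laws on $\mathbb R$ that are differentiable in quadratic mean as $p\downarrow0$ at $\mathrm N(0,1)$, with scores $\mathfrak s$ and $\mathfrak s'$. Put $p=\lambda M^{-1/2}$. If $\limsup\mathsf E\Psi_M\le\alpha_0$ under $(P_p')^{\otimes M}$, then $\limsup\mathsf E\Psi_M\le\Phi(\lambda\|\mathfrak s-\mathfrak s'\|-z_{\alpha_0})$ under $P_p^{\otimes M}$. The same holds along subsequences.

Under $H_1''$ with $y^c=W$, the variables $M^{1/2}y_i$ are i.i.d. Their law $P_p$ is that of a standard normal variable plus a compound Poisson variable with parameters $p$ and $G$. Put $\mathfrak s(x)=\mathsf E\exp(Jx-J^2/2)-1$.

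Separate the outcomes with at most two jumps from the rest. The density of $P_p$ relative to $\phi$ is then a sum of two nonnegative terms. The first is $1+p\mathfrak s+O(p^2)$ in $L^4(\phi)$, and the second has integral $O(p^3)$. Since $|(1+x)^{1/2}-1-x/2|\le x^2/2$ for $x\ge-1$, the root density equals $1+p\mathfrak s/2+O(p^{3/2})$ in $L^2(\phi)$. So $P_p$ is differentiable in quadratic mean with score $\mathfrak s$.

For an even function, let the superscript $\perp$ denote removal of its projection on $\{1,H_2\}$. Since $\mathfrak s=\sum_{q\ge1}\mathsf E(J^q)H_q/q!$, we have $\mathfrak s^\perp=\mathfrak s-\mathsf E(J^2)H_2/2$ and $\|\mathfrak s^\perp\|^2=\mathcal I_G$.

*Proof of Theorem 4.* (i) Apply (LAN) with $P_p'=\mathrm N(0,1+p\mathsf EJ^2)$, whose score is $\mathsf E(J^2)H_2/2$.

(ii) Adding $a+a'x^2$ to $f$ does not change $g_0$. Hence $g_0(x)=\ell^{-1}\sum_jf^\perp(x_j)-F(x)$ with $F(x)=\mathsf Ef^\perp(\Theta^{\mathsf T}x)$. Write $f=\sum_qf_qH_q$. By (S3),
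$$
\mathsf{Var}F=\sum_{q\ge4}q!f_q^2\,\mathsf E\Theta_1^q\le\mathsf E\Theta_1^4\le3/\ell^2 .
$$
Also, $g_0(\mathbf Z)$ is the average $\ell^{-1}\sum_jf(Z_j)$ minus its conditional mean given $\|\mathbf Z\|$, so $\mathsf{Var}\,g_0\le1/\ell$. The $k$th term of (2) has $\ell h_k$ arguments. By (1),
$$
|||g-f^\perp|||\le(6/\ell)^{1/2}+\sum_{k\ge1}|w_k|(2h_k)^{1/2}=O(\ell^{-1/2}).
$$
Moreover, $c_g=\sum_j\mathsf E\{g(\mathbf Z_0)\mathfrak s(Z_j)\}=\langle\!\langle g,\mathfrak s\rangle\!\rangle$. Thus, as $\ell\to\infty$,
$$
\sigma_g\to\|f^\perp\|,\qquad c_g\to\langle f^\perp,\mathfrak s^\perp\rangle.\tag{S9}
$$
Take $f$ to be a positive multiple of a smooth, even, compactly supported function close to $\mathfrak s^\perp$ in $L^2(\phi)$. Then the limit of $c_g/\sigma_g$ is as close to $\|\mathfrak s^\perp\|$ as we wish. ∎

*Proof of Corollary 2.* For $j\ge2$, take $n=j$ and choose $(\ell,f)$ by Theorem 4(ii) with $\varepsilon=1/j$. By Theorem 3, there are $M_2<M_3<\cdots$ such that the $j$th test has two properties for all $M\ge M_j$. First, its size error over $\mathcal N_r(j)$ is at most $\omega_MM^{-r/2}$ for every $r\le j$. Second, its power under $H_1''$ is within $1/j$ of its limit for all $y^c\in\mathcal N_1(j)$ and $\lambda\le j$.

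Use the $j$th test when $M_j\le M<M_{j+1}$. This gives (i) and (ii). Part (iii) depends only on the threshold in (7), which is common to all these tests. ∎

### S1.6 The lower bound

We first show that a small change in the volatility can imitate small jumps. The volatility is recovered from prescribed marginal densities, as in Dupire (1994). Let $\phi_\tau$ be the $\mathrm N(0,\tau)$ density. Let $\mathcal H$ be the linear span of the bounded functions $\phi_{3/4}''(\cdot-v)/\phi$, $v\in\mathbb R$.

**Lemma S4 (Null models with prescribed return densities).**

*(i) The score $\mathfrak s$ lies in the $L^2(\phi)$ closure of $\mathcal H$.*

*(ii) For $h\in\mathcal H$ and $r\ge1$, there is $c>0$ with the following property. For every $M$ and all measurable $\gamma_i=\gamma_i(x_1,\ldots,x_{i-1})$ with $|\gamma_i|\le cM^{-(r+1)/2}$, some model in $\mathcal N_r(2)$ gives $(M^{1/2}y_i)_{i\le M}$ the density $\prod_i\phi(x_i)\{1+\gamma_ih(x_i)\}$.*

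*Proof.* (i) Let $F\in L^2(\phi)$ be orthogonal to $\mathcal H$. Then $(F*\phi_{3/4})''=0$, so $F*\phi_{3/4}$ is an affine function $F_0$. Hence $(F-F_0)*\phi_{3/4}=0$. This says that the two-sided Laplace transform of $(F-F_0)\phi_{3/4}$ vanishes, so $F=F_0$. Since $\mathfrak s$ is centered and even, it is orthogonal to every affine function.

(ii) Write $h=q_1''/\phi$, where $q_\tau$ is a finite linear combination of translates of $\phi_{\tau-1/4}$. Then $\partial_\tau q_\tau=q_\tau''/2$. For $\tau\in[1/3,1]$, the ratios $q_\tau/\phi_\tau$ and $q_\tau''/\phi_\tau$ are bounded together with all their derivatives, because the numerators have the smaller variance.

Let $\chi$ be smooth, with $\chi=0$ on $[0,1/3]$ and $\chi=1$ on $[2/3,1]$. For $|\gamma|\le\gamma_0$ with $\gamma_0$ small, define
$$
p_\tau=\phi_\tau+\gamma\chi(\tau)q_\tau'',\qquad\varsigma(\tau,x,\gamma)=\Big\{1+\frac{2\gamma\chi'(\tau)q_\tau(x)}{p_\tau(x)}\Big\}^{1/2},
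$$
with $p_\tau=\phi_\tau$ and $\varsigma=1$ for $\tau\le1/3$. Then $\varsigma=1+\gamma F$, where $F\in C_b^\infty$ vanishes for $\tau\notin[1/3,2/3]$. Moreover,
$$
\partial_\tau p_\tau=\tfrac12p_\tau''+\gamma\chi'q_\tau''=\tfrac12(\varsigma^2p_\tau)''.
$$

Let $dX_\tau=\varsigma(\tau,X_\tau,\gamma)d\bar W_\tau$ with $X_0=0$, for a Brownian motion $\bar W$. Then $X_{1/3}$ has density $p_{1/3}$. For a smooth compactly supported $\varphi$, the function $U_\tau(x)=\mathsf E\{\varphi(X_1)\mid X_\tau=x\}$ has bounded derivatives and solves $\partial_\tau U+\frac12\varsigma^2U''=0$. Integration by parts shows that $\int U_\tau p_\tau$ is constant on $[1/3,1]$. So $X_1$ has density $p_1=\phi(1+\gamma h)$.

On the $i$th sampling interval, put $\tau=Mt-i+1$ and $X_\tau=M^{1/2}\{y^*(t)-y^*((i-1)/M)\}$. Solve $dy^*=\sigma\,dW$ interval by interval, with $\sigma_t=\varsigma(\tau,X_\tau,\gamma_i)$. The returns then have the stated density.

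It remains to check the smoothness. Put $\bar\gamma=cM^{-(r+1)/2}$. Call a process *elementary* if it equals $\gamma_iF(\tau,X_\tau,\gamma_i)$ on the $i$th interval, for some fixed $F\in C_b^\infty$ that vanishes for $\tau\notin[1/3,2/3]$. An elementary process $A$ is continuous and bounded by $C\bar\gamma$. By Itô's formula,
$$
dA=MA'\,dt+M^{1/2}A''\,dW
$$
with $A'$ and $A''$ elementary. Using this formula for $t-s\le1/M$ and boundedness otherwise, we get $\mathsf E_s(A_t-A_s)^2\le C\bar\gamma^2M(t-s)$. Induction on $d$ now gives $A\in\mathbb S_d(C\bar\gamma M^{d/2})$, with $C$ depending only on $d$, $F$ and $\varsigma$. For small $c$, it follows that $\sigma-1\in\mathbb S_{r+1}(1/2)$. So the model lies in $\mathcal N_r(2)$. ∎

We now choose the sign of each $\gamma_i$ so as to favor rejection. This adapts the adversary argument of Santha and Vazirani (1986) for slightly biased bits.

*Proof of Theorem 5.* Suppose that, along a subsequence, the size error over $\mathcal N_r(2)$ is $o(M^{-r/2})$. We work along this subsequence. Let $\mathsf E_0$ refer to independent standard normal $x_i=M^{1/2}y_i$. Then $\mathsf E_0\Psi_M\to\alpha_0$.

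For $h\in\mathcal H$, let $Q$ be the law with likelihood ratio $L_Q=\prod_i\{1+\lambda M^{-1/2}h(x_i)\}$. By Lemma S4(i), we can choose $h$ so that $\Phi(\lambda\|\mathfrak s-h\|-z_{\alpha_0})$ is below the lower limit of the power under $H_1''$. Then (LAN) forces $\liminf\mathsf E_Q\Psi_M>\alpha_0$. So $\mathsf E_Q\Psi_M-\mathsf E_0\Psi_M\ge\eta$ for some $\eta>0$ and all large $M$.

Define
$$
\Psi^{(i)}=\mathsf E_0(\Psi_M\mid x_1,\ldots,x_i),\qquad D_i=\mathsf E_0\{(\Psi^{(i)}-\Psi^{(i-1)})h(x_i)\mid x_1,\ldots,x_{i-1}\},
$$
and $S=M^{-1/2}\sum_i|D_i|$. The Cauchy–Schwarz inequality and the orthogonality of martingale increments give
$$
\mathsf E_0S^2\le\sum_i\mathsf E_0D_i^2\le\|h\|^2\,\mathsf{Var}_0\Psi_M\le\|h\|^2 .
$$
For any law $P$ with likelihood ratio $L_P=\prod_i\{1+\gamma_ih(x_i)\}$ and predictable $\gamma_i$, telescoping yields
$$
\mathsf E_P\Psi_M-\mathsf E_0\Psi_M=\sum_i\mathsf E_P(\gamma_iD_i).\tag{S10}
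$$
Since $h$ is bounded and centered, $\mathsf E_0L_Q^4\le(1+C/M)^M\le e^C$. Apply (S10) to $Q$ and use Hölder's inequality:
$$
\eta\le\lambda\,\mathsf E_0(L_QS)\le\lambda(\mathsf E_0L_Q^4)^{1/4}(\mathsf E_0S^2)^{1/4}(\mathsf E_0S)^{1/2}.
$$
Hence $\mathsf E_0S\ge c_0$ for some $c_0>0$.

Finally, let $\bar\gamma=cM^{-(r+1)/2}$. Take $\gamma_i=\bar\gamma$ if $D_i\ge0$, and $\gamma_i=-\bar\gamma$ otherwise. By Lemma S4(ii), the resulting law $P$ comes from a model in $\mathcal N_r(2)$. We have
$$
\mathsf E_0(L_P-1)^2=(1+\bar\gamma^2\|h\|^2)^M-1\to0,
$$
so $\mathsf E_PS\ge c_0/2$ for large $M$. By (S10),
$$
\mathsf E_P\Psi_M-\mathsf E_0\Psi_M=\bar\gamma M^{1/2}\,\mathsf E_PS\ge\tfrac12c\,c_0M^{-r/2}.
$$
Both expectations on the left equal $\alpha_0+o(M^{-r/2})$, which is a contradiction. Since $\mathcal N_r(2)\subset\mathcal N_r(\Lambda)$, the theorem follows. ∎
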